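# STABILITY OF SAMPLING NEAR THE CRITICAL DENSITY ON THE SPHERE AND ON MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spherical polynomial of degree $N$ on $\mathbb S^d$ is to be recovered in the uniform norm from at most $1+\varepsilon$ samples per degree of freedom, where $1/N\le\varepsilon\le1$. On the circle this can be done with the data errors amplified by $O(\log(2/\varepsilon))$. We prove that for $d\ge2$ the best amplification factor lies between two powers of $1/\varepsilon$. For any points and any method it is at least $c\varepsilon^{-1/3}$ if $d=2$ and at least $c\varepsilon^{-(d-1)/4}$ if $d\ge3$. Suitable points achieve $O(\varepsilon^{-(d+1)/2})$. The lower bound holds on every closed Riemannian manifold of dimension $d\ge 2$ and for arbitrary normalized linear measurements. Both bounds hold for polynomials on the ball and simplex and for bounded functions on $\mathbb R^d$ with spectrum in a ball. The exact exponent is not determined.

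## 1. Introduction

Let $\Pi_N$ be the space of real spherical polynomials of degree at most $N$ on $\mathbb S^d$. Ivanov and Petrushev [7] propose to store such a polynomial as a list of its values, and they recover it from these values with control of the uniform error. Their grids on $\mathbb S^2$ have more than twice as many points as $\Pi_N$ has dimensions, and the computed norms of their operators are below 6. This article studies how much stability is lost when almost all of the redundancy is removed.

For a space $V$ of bounded functions and a set $Y$, the *sampling constant* is
$$\Lambda(Y,V):=\sup\{\|f\|_\infty:\ f\in V,\ |f|\le1\text{ on }Y\}.$$
Suppose the samples are known up to an error $\eta$. Every recovery method, linear or not, then has worst-case error at least $\eta\Lambda(Y,V)$, because $\eta f$ and $-\eta f$ are both consistent with zero data.

**Problem 1.** Determine the growth, as $\varepsilon\to0$, of
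$$\Lambda_N(\varepsilon):=\inf\{\Lambda(Y,\Pi_N):\ Y\subset\mathbb S^d,\ |Y|\le(1+\varepsilon)\dim\Pi_N\}.$$

The problem has a negative and a positive half.

**Problem 2.** Find an obstruction to stability that applies to *all* sets $Y$.

**Problem 3.** Construct sets $Y$ with small redundancy and a controlled sampling constant.

In one dimension the loss is slight. Equispaced points on the circle give $O(\log(2/\varepsilon))$, by a theorem of Bernstein [1]. Olevskii and Ulanovskii [13] showed, for band-limited functions on the line, that irregular sets cannot improve on the logarithm. Tensor products give a power of the logarithm for trigonometric polynomials with spectrum in a cube.

The sphere behaves differently. We prove that for $d\ge2$, $N\ge1$ and $1/N\le\varepsilon\le1$,
$$c^{-1}\varepsilon^{-\alpha_d}\le\Lambda_N(\varepsilon)\le c\,\varepsilon^{-(d+1)/2},\qquad
\alpha_d:=\begin{cases}1/3,&d=2,\\ (d-1)/4,&d\ge3,\end{cases}\tag{1.1}$$
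where $c$ depends only on $d$. Thus the dependence on $\varepsilon$ is polynomial, with an exponent of order $d$. The two exponents in (1.1) differ, and in this sense Problem 1 remains open.

The lower bound is valid for sums of Laplace eigenfunctions on any closed manifold of dimension $d\ge2$. It persists when point values are replaced by arbitrary linear functionals of norm at most one, such as local averages. There is also a power lower bound for sampling in $L^p$ when $2d/(d-1)<p<\infty$.

The closest earlier results are the following. Landau's theorem [9] identifies the critical density, and it has been extended to spheres by Marzo [11] and to compact manifolds by Ortega-Cerdà and Pridhnani [14]. Marzo also used the ball multiplier to obstruct simultaneous sampling and interpolation in $L^p$, $p\ne2$. Recently Ehler and Gröchenig [3] found explicit necessary conditions for $L^2$ sampling measures, and Huang [5] related spherical sampling to Paley–Wiener spaces by scaling limits.

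At $\varepsilon=0$ recovery is a projection onto $\Pi_N$, so its norm is at least $cN^{(d-1)/2}$ by Daugavet's theorem [2]. See [18] for computed interpolation points and [8] for a recent transform without redundancy. The projection argument breaks down once redundancy is allowed, and we know of no earlier lower bound by a power of $1/\varepsilon$. In the positive direction, the argument of Marzo and Ortega-Cerdà [12], which combines Fekete points with peak polynomials, gives $O(\varepsilon^{-d})$. Our upper bound combines their localization with a known exchange lemma [10, 15]. The main new contribution is the lower bound.

Section 2 describes a general setting and states the results. Section 3 verifies its main hypothesis on closed manifolds. Problem 2 is treated in §4 and Problem 3 in §5. In §6 we specialize to the sphere, ball, simplex and $\mathbb R^d$.

The letter $c$ stands for positive constants that may change from line to line, while $c_0,c_1,\dots$ are fixed. They never depend on $N$, $\varepsilon$ or the sampling set. The cardinality of a finite set $Y$ is $|Y|$.

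## 2. Sampling near the critical density in a general setting

### 2.1. The setting

Fix an integer $d\ge2$. We make two groups of assumptions.

I. $(\mathcal M,\rho)$ is a compact metric space with a Borel probability measure $\mu$ such that
$$c^{-1}r^d\le\mu(B(x,r))\le cr^d,\qquad x\in\mathcal M,\ 0<r\le1.\tag{2.1}$$

II. $L$ is a nonnegative self-adjoint operator on $L^2(\mu)$ with an orthonormal basis of real continuous eigenfunctions, $L\varphi_j=\lambda_j^2\varphi_j$, $0=\lambda_0\le\lambda_1\le\cdots$. Put
$$\Sigma_N:=\operatorname{span}\{\varphi_j:\lambda_j\le N\},\qquad n(N):=\dim\Sigma_N.$$
For $N\ge1$ we require the *Weyl law* and the *Bernstein inequality*
$$n(N)=c_\star N^d+O(N^{d-1}),\tag{2.2}$$
$$|f(x)-f(y)|\le c_0N\rho(x,y)\|f\|_\infty,\qquad f\in\Sigma_N.\tag{2.3}$$

These assumptions hold for the Laplace–Beltrami operator on a closed connected $d$-dimensional Riemannian manifold; see [4] for (2.2) and [6] for (2.3).

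By (2.3), a function $f\in\Sigma_N$ satisfies $|f|\ge\|f\|_\infty/2$ on a ball of radius $1/(2c_0N)$. Hence
$$\|f\|_\infty\le cN^{d/p}\|f\|_p\quad(f\in\Sigma_N),\qquad \sum_{\lambda_j\le N}\varphi_j(x)^2\le cN^d,\tag{2.4}$$
where the second inequality restates the first for $p=2$. By (2.2), there is $w_0\ge4$ such that
$$\begin{aligned}n(N+w)-n(N)&\le cwN^{d-1}&&(1\le w\le N),\\ n(N+w)-n(N)&\ge c^{-1}wN^{d-1}&&(w_0\le w\le N).\end{aligned}\tag{2.5}$$

### 2.2. Two further conditions

For a real Schwartz function $\psi$ on $\mathbb R$ and $1\le w\le N$, write
$$\psi_j:=\psi\Big(\frac{\lambda_j-N}{w}\Big),\qquad H(x,y):=\sum_j\psi_j\varphi_j(x)\varphi_j(y).$$
The series converges absolutely and uniformly by (2.4). The lower bounds use the following condition.

**(SK)** *Small kernel.* There is a real Schwartz function $\psi$ with $0<\psi\le1$ on $[0,\infty)$ such that
$$\sup_{x,y}|H(x,y)|\le cN^d(w/N)^{(d+1)/2},\qquad 4\le w\le N.\tag{2.6}$$

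We show in §3 that (SK) holds on every closed manifold. The upper bound uses a different condition, whose first part is assumption (2.12) of [7].

**(PP)** *Polynomial property with peaks.* We have $\Sigma_w\cdot\Sigma_N\subset\Sigma_{w+N}$. In addition, for every $w\ge1$ and $x\in\mathcal M$ there is $a_x\in\Sigma_w$ with
$$a_x(x)=1,\qquad |a_x(y)|\le c(1+w\rho(x,y))^{-d}.\tag{2.7}$$

### 2.3. The results

The exponent $\alpha_d$ is defined in (1.1).

**Theorem 2.1.** *Assume* (SK). *There is $c_1\in(0,1]$ with the following property. Let $N\ge1$ and $\varepsilon>0$. Let $T$ be a bounded linear operator on $C(\mathcal M)$ such that*
$$Tf=f\ \text{ for } f\in\Sigma_N,\qquad \operatorname{rank}T\le(1+\varepsilon)n(N).$$
*Then*
$$\|T\|\ge c\min\big\{R^{(d-1)/2},\ R^{(d-3)/4}\varepsilon^{-1/2}\big\}\quad\text{for }1\le R\le c_1\min\{N,1/\varepsilon\}.\tag{2.8}$$
*In particular, $\|T\|\ge c\varepsilon^{-\alpha_d}$ if $1/N\le\varepsilon\le1$.*

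**Corollary 2.2.** *Assume* (SK) *and let $1/N\le\varepsilon\le1$. Let $\ell_1,\dots,\ell_m$, with $m\le(1+\varepsilon)n(N)$, be linear functionals on $\Sigma_N$ such that*
$$\max_i|\ell_i(f)|\le\|f\|_\infty\le K\max_i|\ell_i(f)|,\qquad f\in\Sigma_N.$$
*Then $K\ge c\varepsilon^{-\alpha_d}$. In particular, $\Lambda(Y,\Sigma_N)\ge c\varepsilon^{-\alpha_d}$ whenever $|Y|\le(1+\varepsilon)n(N)$.*

**Theorem 2.3.** *Assume* (SK). *Let $2d/(d-1)<p<\infty$, $1/N\le\varepsilon\le1$ and $|Y|\le(1+\varepsilon)n(N)$. Given weights $\omega_y>0$, put $\|f\|_Y^p:=\sum_{y\in Y}\omega_y|f(y)|^p$. Suppose that*
$$\|f\|_Y\le\|f\|_p\quad(f\in\Sigma_{2N}),\qquad \|f\|_p\le K\|f\|_Y\quad(f\in\Sigma_N).\tag{2.9}$$
*Then $K\ge c\varepsilon^{-\theta/(2\theta+2)}$, where $\theta:=\frac{d-1}2-\frac dp>0$ and $c$ may depend on $p$.*

**Theorem 2.4.** *Assume* (PP). *Let $N\ge1$ and $0<\varepsilon\le1$, and let $\mathcal X$ be any maximal $(4c_0N)^{-1}$-separated subset of $\mathcal M$. Then there is $Y\subset\mathcal X$ with*
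$$|Y|\le(1+\varepsilon)n(N),\qquad \Lambda(Y,\Sigma_N)\le c\,\varepsilon^{-1/2}\min\{N,1/\varepsilon\}^{d/2}.$$

### 2.4. The idea of the lower bound

Classical lower bounds for projections compute a trace. If $T$ projects onto $\Sigma_N$, then the diagonal entries of $I-T$ in the basis $\{\varphi_j\}$ jump from 0 to 1 at frequency $N$. Pairing with the small kernel $H$ detects this jump.

With redundancy, the matrix of $I-T$ above frequency $N$ is the identity plus an unknown matrix of small rank. Small rank alone gives no control of a trace, and the jump could be cancelled completely.

To limit the cancellation we use $H$ a second time. The error functional $f\mapsto f(x)-Tf(x)$ is a measure with no frequencies up to $N$. On such measures the quadratic form of $H$ is nonnegative, since $\psi$ takes negative values only on the negative axis. This gives a Hilbert–Schmidt estimate, which does control the trace of a perturbation of small rank. The step is modelled on Tomas's proof of the restriction theorem [17]. Here the spectral gap allows us to discard the large part of the kernel near the diagonal.

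## 3. The small kernel on manifolds: Preparation

We need a band-limited function with several vanishing moments that is nevertheless positive on a half-line.

**Lemma 3.1.** *For every $t_0>0$ there is a real Schwartz function $\psi$ such that:*

(i) *$0<\psi\le1$ on $[0,\infty)$;*

(ii) *$\psi(u)=\int\chi(t)e^{itu}dt$ for a smooth $\chi$ supported in $[-t_0,t_0]$;*

(iii) *$\psi=\Psi^{(d)}$ for a Schwartz function $\Psi$.*

*Proof.* Take a nonzero real Schwartz function $b$ with spectrum in $[-t_0/2,t_0/2]$, and let $\Phi$ be the convolution of $b^2$ with a Gaussian. Then $\Phi$ is a strictly positive Schwartz function with spectrum in $[-t_0,t_0]$.

Let $Q$ be the monic orthogonal polynomial of degree $d$ for the weight $\Phi$, and let $u_0$ exceed its largest zero. A small positive multiple $\psi$ of $(Q\Phi)(\cdot+u_0)$ satisfies (i) and (ii). It is orthogonal to all polynomials of degree less than $d$. Hence $\chi(t)/(it)^d$ is smooth, which gives (iii). $\square$

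**Proposition 3.2.** *Condition* (SK) *holds for the Laplace–Beltrami operator on every closed connected Riemannian manifold of dimension $d\ge2$.*

*Proof.* We use the Hadamard parametrix [16, §§1.2 and 3.1] in the following form. There is $t_0>0$ such that, for $|t|\le 2t_0$, the kernel of $\cos(t\sqrt L)$ is the sum of a bounded function and finitely many oscillatory integrals
$$a(x,y)\,t^m\int_{\xi\in\mathbb R^d,\ |\xi|\ge1}e^{i\rho(x,y)\xi_1\pm it|\xi|}\,|\xi|^{-l}\,d\xi,\tag{3.1}$$
where $a$ is bounded and $m,l\ge0$ are integers. We also use the standard stationary phase estimates
$$|\sigma^{(r)}(u)|\le c(1+u)^{-(d-1)/2},\qquad \sigma(u):=\int_{\mathbb S^{d-1}}e^{iu\omega_1}d\omega,\quad u\ge0,\ 0\le r\le d.\tag{3.2}$$

Take $\psi$ from Lemma 3.1, and denote the required bound by $E:=N^d(w/N)^{(d+1)/2}$. Note that $E\ge1$. For $\lambda\ge0$,
$$\psi\Big(\frac{\lambda-N}w\Big)+\psi\Big(\frac{-\lambda-N}w\Big)=2w\int\chi(wt)e^{-itN}\cos(t\lambda)\,dt.$$
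Substitute $\sqrt L$ for $\lambda$. By (2.4) and the rapid decay of $\psi$, the second term on the left has kernel $O(N^d(w/N)^{d+1})=O(E)$. The bounded part of the parametrix contributes $O(1)$.

Write $\rho=\rho(x,y)$. Each term (3.1) contributes a bounded multiple of
$$\int_1^\infty\psi^{(m)}\Big(\frac{\pm s-N}{w}\Big)s^{d-1-l}\sigma(\rho s)\,ds.$$
If the sign is negative, or if $s\notin[N/2,2N]$, then $|\pm s-N|\ge(s+N)/3$. These parts are again $O(N^d(w/N)^{d+1})$. Fix $\beta\in C_0^\infty(1/4,4)$ equal to 1 on $[1/2,2]$. It remains to estimate
$$J:=\int\psi^{(m)}\Big(\frac{s-N}w\Big)G(s)\,ds,\qquad G(s):=\beta(s/N)s^{d-1-l}\sigma(\rho s).$$
By (3.2) and the Leibniz rule,
$$|G^{(r)}(s)|\le cN^{d-1-r}(1+N\rho)^{r-(d-1)/2},\qquad 0\le r\le d.$$

If $\rho\ge1/w$, the case $r=0$ gives $|J|\le cwN^{d-1}(w/N)^{(d-1)/2}=cE$.

If $\rho<1/w$, we use Lemma 3.1(iii) to integrate by parts $d$ times. This gives
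$$|J|\le cw^{d+1}\|G^{(d)}\|_\infty\le cw^{d+1}N^{-1}(N/w)^{(d+1)/2}=cE.\qquad\square$$

## 4. Solution of Problem 2: Lower bounds

Throughout this section we assume (SK).

### 4.1. Measures with a spectral gap

Let $1\le R\le c_1\min\{N,1/\varepsilon\}$, and set
$$w:=N/R,\qquad k:=\varepsilon n(N),\qquad h:=\sup_{x,y}|H(x,y)|,\qquad S:=\sum_{N<\lambda_j\le N+w}\psi_j.$$
If $c_1\le1/w_0$, then $w_0\le w\le N$. Since $\psi$ has a positive minimum on $[0,1]$, it follows from (2.2), (2.5) and (2.6) that
$$S\ge c^{-1}N^dR^{-1},\qquad h\le cN^dR^{-(d+1)/2},\qquad k\le c\varepsilon N^d.\tag{4.1}$$
We have $\varepsilon R\le c_1$, so we may fix $c_1$ small enough that
$$k\le S/2.\tag{4.2}$$

**Lemma 4.1.** *If $g$ is a bounded linear functional on $C(\mathcal M)$ that vanishes on $\Sigma_N$, then*
$$\sum_{\lambda_j>N}\psi_j\,g(\varphi_j)^2\le h\|g\|^2.$$

*Proof.* Regard $g$ as a signed measure and integrate the uniformly convergent series for $H$ against $g\otimes g$. The terms with $\lambda_j\le N$ vanish, and the integral is at most $h\|g\|^2$. $\square$

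All the weights $\psi_j$ in this sum belong to $(0,1]$.

### 4.2. Proof of Theorem 2.1

Put $U:=I-T$. For each $x$, the functional $g_x(f):=Uf(x)$ vanishes on $\Sigma_N$ and has norm at most $\|U\|$. All sums in this proof run over $\lambda_j>N$.

Apply Lemma 4.1 to $g_x$ and integrate in $x$. This gives
$$\sum\psi_j\|U\varphi_j\|_2^2\le h\|U\|^2.\tag{4.3}$$
Next apply $g_x$ to the function $H(x,\cdot)$ and integrate in $x$. This gives
$$\sum\psi_j\langle U\varphi_j,\varphi_j\rangle\le h\|U\|.\tag{4.4}$$

The range of $T$ contains $\Sigma_N$. Write it as an orthogonal sum $\Sigma_N\oplus W$ in $L^2(\mu)$, and let $P$ be the orthogonal projection onto $W$. Then
$$\sum\psi_j\|P\varphi_j\|_2^2\le\dim W\le k.\tag{4.5}$$
For $\lambda_j>N$, the vector $\varphi_j-P\varphi_j$ is orthogonal to the whole range of $T$. Therefore
$$\langle U\varphi_j,\varphi_j\rangle=1-\langle T\varphi_j,P\varphi_j\rangle=1-\|P\varphi_j\|_2^2+\langle U\varphi_j,P\varphi_j\rangle.$$
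Multiply by $\psi_j$ and sum. The weights are positive, so the Cauchy–Schwarz inequality together with (4.3) and (4.5) yields
$$\sum\psi_j\langle U\varphi_j,\varphi_j\rangle\ge S-k-\sqrt{kh}\,\|U\|.$$
Comparing this with (4.4) and using (4.2), we obtain
$$\|U\|\ge\frac{S}{2(h+\sqrt{kh})}.$$
By (4.1),
$$S/h\ge cR^{(d-1)/2},\qquad S/\sqrt{kh}\ge cR^{(d-3)/4}\varepsilon^{-1/2}.$$
Also $\|U\|\le2\|T\|$, because $\|T\|\ge1$. This proves (2.8).

Now let $1/N\le\varepsilon\le1$. Choose $R=c_1\varepsilon^{-2/3}$ if $d=2$ and $R=c_1\varepsilon^{-1}$ if $d\ge3$. If $R\ge1$, then $R$ is admissible and (2.8) gives $\|T\|\ge c\varepsilon^{-\alpha_d}$. If $R<1$, then $\varepsilon$ is bounded below and $\|T\|\ge1$ suffices. $\square$

### 4.3. Proof of Corollary 2.2

By hypothesis and the separation theorem, every evaluation functional $\delta_x$ on $\Sigma_N$ belongs to the polytope $K\operatorname{conv}\{\pm\ell_1,\dots,\pm\ell_m\}$. Triangulate this polytope using its vertices. The barycentric coordinates of $\delta_x$ give continuous functions $b_1,\dots,b_m$ on $\mathcal M$ with
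$$f(x)=\sum_i\ell_i(f)b_i(x)\quad(f\in\Sigma_N),\qquad\sum_i|b_i(x)|\le K.$$
Extend each $\ell_i$ to $C(\mathcal M)$ with norm at most 1, by the Hahn–Banach theorem. The operator $Tf:=\sum_i\ell_i(f)b_i$ reproduces $\Sigma_N$, has rank at most $m$, and has norm at most $K$. Theorem 2.1 completes the proof. $\square$

**Remark 4.1.** Take $R=c_1N$ and $\varepsilon=N^{-(d+1)/2}$ in (2.8). We see that the classical bound $cN^{(d-1)/2}$ for projections remains true when the rank exceeds $n(N)$ by an amount of order $N^{(d-1)/2}$.

### 4.4. Proof of Theorem 2.3

We work with the functions that vanish on $Y$. Let
$$\mathcal E:=\Sigma_{2N}\ominus\Sigma_N,\qquad Z:=\{z\in\Sigma_{2N}:z|_Y=0\}.$$
By (2.9), $Z\cap\Sigma_N=\{0\}$. Hence the orthogonal projection onto $\mathcal E$ maps $Z$ bijectively onto a subspace $\widetilde Z$. Let $A:\widetilde Z\to Z$ be the inverse map, and let $P$ be the orthogonal projection onto $\mathcal E\ominus\widetilde Z$. Since $\dim Z\ge n(2N)-|Y|$, we have $\operatorname{rank}P\le k$.

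With the notation of §4.1, define
$$H_x:=\sum_{\lambda_j\le2N}\psi_j\varphi_j(x)\varphi_j,\qquad z_x:=\sum_{N<\lambda_j\le2N}\psi_j\varphi_j(x)A(\varphi_j-P\varphi_j).$$
Since $Av-v\in\Sigma_N$ for $v\in\widetilde Z$,
$$\int z_x(x)\,d\mu(x)=\sum_{N<\lambda_j\le2N}\psi_j\big(1-\|P\varphi_j\|_2^2\big)\ge S-k\ge S/2.\tag{4.6}$$

Put $u_x:=H_x-PH_x$. The function $z_x-u_x$ belongs to $\Sigma_N$ and equals $-u_x$ on $Y$. Thus (2.9) gives $\|z_x\|_p\le(K+1)\|u_x\|_p$, and (2.4) gives
$$|z_x(x)|\le c(K+1)N^{d/p}\big(\|H_x\|_p+\|PH_x\|_p\big).\tag{4.7}$$

The terms of $H$ with $\lambda_j>2N$ sum to $O(N^dR^{-d-1})$, so $\|H_x\|_\infty\le cN^dR^{-(d+1)/2}$. By (2.2), an interval of length $w$ in $[0,2N]$ contains at most $cwN^{d-1}$ of the $\lambda_j$. Therefore
$$\int\|H_x\|_2^2\,d\mu(x)=\sum_{\lambda_j\le2N}\psi_j^2\le cN^dR^{-1},\qquad\int\|PH_x\|_2^2\,d\mu(x)\le k.$$
We now apply $\|f\|_p\le\|f\|_\infty^{1-2/p}\|f\|_2^{2/p}$ and Jensen's inequality, using (2.4) for $PH_x$. This yields
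$$\int\|H_x\|_p\,d\mu\le cN^{d-d/p}R^{-1-\theta},\qquad\int\|PH_x\|_p\,d\mu\le cN^{d-d/p}\sqrt\varepsilon.$$
Together with (4.1), (4.6) and (4.7), these estimates show that
$$R^{-1}\le c(K+1)\big(R^{-1-\theta}+\sqrt\varepsilon\big).$$
Choose $R=c_1\varepsilon^{-1/(2\theta+2)}$. Since (2.9) forces $K\ge1$, the assertion follows when $R\ge1$, and it is trivial when $R<1$. $\square$

## 5. Solution of Problem 3: A thinning algorithm

The next lemma is known from optimal design and matrix approximation [10, 15]. We include its short proof.

**Lemma 5.1.** *Let $V$ be an $n$-dimensional space of real functions on a finite set $\mathcal X$, and let $k\ge0$ be an integer. There are a set $Y\subset\mathcal X$ with $|Y|\le n+k$ and numbers $b(x,y)$ such that, for all $F\in V$ and $x\in\mathcal X$,*
$$F(x)=\sum_{y\in Y}b(x,y)F(y),\qquad\sum_{y\in Y}b(x,y)^2\le\max\Big\{1,\frac n{k+1}\Big\}.$$

*Proof.* For $x\in Y$ we can use the Kronecker symbol. In particular, we may assume $|\mathcal X|>n+k$.

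Let $v(x)\in\mathbb R^n$ list the values at $x$ of a basis of $V$, and put $G_Y:=\sum_{y\in Y}v(y)v(y)^T$. Start from a set of $n+k$ points with $\det G_Y>0$. Exchange one point at a time for as long as this increases the determinant. The process stops because $\mathcal X$ is finite.

For the final set $Y$, put $\gamma(x,y):=v(x)^TG_Y^{-1}v(y)$. Then
$$v(x)=\sum_{y\in Y}\gamma(x,y)v(y),\qquad\sum_{y\in Y}\gamma(x,y)^2=\gamma(x,x),\qquad\sum_{y\in Y}\gamma(y,y)=n.$$
Replacing $y\in Y$ by $x\notin Y$ multiplies the determinant by
$$(1+\gamma(x,x))(1-\gamma(y,y))+\gamma(x,y)^2,$$
so this number is at most 1. Summing over $y\in Y$ gives $(k+1)\gamma(x,x)\le n$. Take $b(x,y)=\gamma(x,y)$ for $x\notin Y$. $\square$

*Proof of Theorem 2.4.* Every point of $\mathcal M$ lies within $(4c_0N)^{-1}$ of $\mathcal X$. By (2.3),
$$\|F\|_\infty\le2\max_{\mathcal X}|F|,\qquad F\in\Sigma_{2N}.\tag{5.1}$$
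Separation and (2.1) give
$$|\mathcal X|\le cN^d,\qquad|\mathcal X\cap B(x,r)|\le c(Nr)^d\quad(r\ge1/N).\tag{5.2}$$

Let $c_2\in(0,1]$ be a small constant. If $c_2\varepsilon N\ge1$, put $w:=c_2\varepsilon N$ and take $a_x$ from (2.7). Otherwise put $w:=0$ and $a_x:=1$. By (2.5), we can choose $c_2$ so that in both cases
$$n(N+w)\le(1+\varepsilon/2)n(N).$$
Moreover, (5.2) gives
$$\sum_{y\in\mathcal X}a_x(y)^2\le c\min\{N,1/\varepsilon\}^d.\tag{5.3}$$
In the first case this follows by summing over dyadic annuli about $x$. In the second case it follows from $N<1/(c_2\varepsilon)$.

By (5.1), restriction to $\mathcal X$ is injective on $\Sigma_{N+w}$. Apply Lemma 5.1 to this space with $k=\lfloor\varepsilon n(N)/2\rfloor$. We obtain $|Y|\le(1+\varepsilon)n(N)$ and $\sum_yb(x,y)^2\le3/\varepsilon$.

If $f\in\Sigma_N$, then $a_xf\in\Sigma_{N+w}$. Hence
$$f(x)=\sum_{y\in Y}b(x,y)a_x(y)f(y),\qquad x\in\mathcal X.\tag{5.4}$$
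The Cauchy–Schwarz inequality, (5.3) and (5.1) now give the asserted bound. $\square$

Formula (5.4) is a linear rule that restores the values on all of $\mathcal X$ from the retained samples.

## 6. Examples

### 6.1. The sphere, ball and simplex

**Theorem 6.1.** *Let $d\ge2$ and $N\in\mathbb N$. Let $V_N$ be the space of polynomials of degree at most $N$ on $\mathbb S^d$, on the unit ball of $\mathbb R^d$, or on a $d$-dimensional simplex. Then, for $1/N\le\varepsilon\le1$,*
$$c^{-1}\varepsilon^{-\alpha_d}\le\inf_{|Y|\le(1+\varepsilon)\dim V_N}\Lambda(Y,V_N)\le c\,\varepsilon^{-(d+1)/2},$$
*where $Y$ ranges over subsets of the domain and $c$ depends only on $d$.*

*Proof.* We verify the hypotheses of Corollary 2.2 and Theorem 2.4.

On the sphere, (SK) follows from Proposition 3.2. Harmonics of degree $\nu$ have frequency $\sqrt{\nu(\nu+d-1)}$, which lies between $\nu$ and $\sqrt d\,\nu$. As a function of $\nu$ this frequency is concave and vanishes at zero, so it is subadditive. This gives the inclusion in (PP). For (2.7), take
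$$a_x(y):=F_m(\rho(x,y)),\qquad F_m(t):=\Big(\frac{\sin(mt/2)}{m\sin(t/2)}\Big)^{2d},\qquad m:=1+\lfloor wd^{-3/2}\rfloor.$$
This is a spherical polynomial of degree $d(m-1)$, so it belongs to $\Sigma_w$.

Polynomials of degree at most $N$ on the ball correspond to the elements of $\Pi_N$ that are even in $x_{d+1}$. Under the substitution $u_i=x_i^2$, polynomials of degree at most $N$ on the simplex correspond to the elements of $\Pi_{2N}$ that are even in every variable. Accordingly, let $\mathcal M$ be a closed hemisphere or orthant of $\mathbb S^d$, and keep only the harmonics invariant under the corresponding group $\Gamma$ of reflections.

Conditions (2.1) and (2.3) and the inclusion in (PP) are inherited from the sphere. The formula $\dim V_N=\binom{N+d}d$ gives (2.2). The new kernel is $|\Gamma|^{-1}\sum_{g\in\Gamma}H(x,gy)$, so (SK) holds.

Finally, sum $a_x(gy)$ over $g\in\Gamma$ and divide by the value of this sum at $y=x$, which is at least 1. The result satisfies (2.7), because $\rho(x,gy)\ge\rho(x,y)$ for $x,y\in\mathcal M$. $\square$

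This proves (1.1). Both conditions also hold on the torus $\mathbb R^d/2\pi\mathbb Z^d$, with $a_x(y)=\prod_iF_m(y_i-x_i)$. We use this next.

### 6.2. Band-limited functions on $\mathbb R^d$

Let $\mathcal B$ be the space of real bounded continuous functions on $\mathbb R^d$ whose spectrum, with respect to the exponentials $e^{ix\cdot\xi}$, lies in the closed unit ball. The critical density and the lower Beurling density of a set $Y$ are
$$D_0:=(2\pi)^{-d}\operatorname{vol}\{|\xi|\le1\},\qquad D^-(Y):=\liminf_{s\to\infty}\ \inf_{x}\ s^{-d}\,\big|Y\cap(x+[0,s)^d)\big|.$$

**Theorem 6.2.** *Let $d\ge2$ and $0<\varepsilon\le1$.*

(a) *If $D^-(Y)\le(1+\varepsilon)D_0$, then $\Lambda(Y,\mathcal B)\ge c\varepsilon^{-\alpha_d}$.*

(b) *There is a periodic set $Y$ of density at most $(1+\varepsilon)D_0$ with $\Lambda(Y,\mathcal B)\le c\varepsilon^{-(d+1)/2}$.*

*Proof.* Let $V(s,\tau)$ be the space of real $s\mathbb Z^d$-periodic trigonometric polynomials with spectrum in $\{|\xi|\le\tau\}$. After scaling, it is $\Sigma_{s\tau/2\pi}$ on the standard torus. Its dimension is $(1+o(1))\tau^dD_0s^d$ as $s\to\infty$.

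(a) We may assume that $K:=\Lambda(Y,\mathcal B)$ is finite. Since $K\ge1$, we may also assume that $\varepsilon$ is small. Fix a real Schwartz function $a$ with spectrum in $\{|\xi|\le\varepsilon/2\}$ and $a(0)=\|a\|_\infty=1$. Choose $r$ so that $|a(x)|\le1/(2K)$ for $|x|>r$.

There are cubes $Q$ of arbitrarily large side $s$ with $|Y\cap Q|\le(1+2\varepsilon)D_0s^d$. Form $Y'$ by adding to $Y\cap Q$ a $\frac12$-net of the $r$-neighborhood of $\partial Q$. This adds $O(s^{d-1})$ points, so for large $s$
$$|Y'|\le(1+c\varepsilon)\dim V(s,1-\varepsilon/2).$$

Let $f\in V(s,1-\varepsilon/2)$ satisfy $|f(x)|=\|f\|_\infty=1$ with $x\in Q$. If $\operatorname{dist}(x,\partial Q)\le r$, the Bernstein inequality $|\nabla f|\le1$ gives $\max_{Y'}|f|\ge1/2$. Otherwise we apply the definition of $K$ to $f\,a(\cdot-x)\in\mathcal B$ and get
$$1\le K\max\Big\{\max_{Y\cap Q}|f|,\ \frac1{2K}\Big\}.$$
Thus $\Lambda(Y',V(s,1-\varepsilon/2))\le2K$. Corollary 2.2 on the torus now proves (a).

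(b) Put $\tau:=1+2\pi\sqrt d/s$. For large $s$, Theorem 2.4 with $\varepsilon/2$ in place of $\varepsilon$ provides an $s\mathbb Z^d$-periodic set $Y$ of density at most $(1+\varepsilon)D_0$ such that
$$\Lambda(Y,V(s,\tau))\le c\varepsilon^{-(d+1)/2}.$$
We pass to $\mathcal B$ by Levitan's classical periodization. Given $F\in\mathcal B$ and $x\in\mathbb R^d$, set
$$f(y):=\sum_{\nu\in\mathbb Z^d}F(y+s\nu)\,q\Big(\frac{y-x}s+\nu\Big),\qquad q(u):=\prod_{i=1}^d\Big(\frac{\sin\pi u_i}{\pi u_i}\Big)^2.$$
The function $q$ is nonnegative, its spectrum lies in $[-2\pi,2\pi]^d$, and its integer translates sum to 1. It equals 1 at the origin and vanishes at all other integer points. Hence $f\in V(s,\tau)$, $f(x)=F(x)$, and $\sup_Y|f|\le\sup_Y|F|$. It follows that
$$|F(x)|\le c\varepsilon^{-(d+1)/2}\sup_Y|F|.\qquad\square$$
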